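# Optimal CVaR Value Function Bounds for Simplified POMDPs from Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-averse agent that evaluates policies in a simplified partially observable Markov decision process (POMDP) needs guarantees that hold in the original one. Pariente and Indelman (2026a) bound the original Conditional Value-at-Risk (CVaR) using simplified rollouts and one number, the expected sum $\epsilon$ of the one-step model discrepancies. Their upper bound becomes trivial once $\epsilon$ reaches the risk level $\alpha$.

We determine the best bounds that such rollouts allow. For every law of the recorded costs and discrepancies, we compute the infimum and supremum of the original CVaR over all pairs of models that produce this law. Both are expressed through integrals of optimal stopping values. Threshold stopping rules give a closed form, which is optimal among bounds that keep only the return of each rollout and the product of its one-step overlaps. Both intervals lie inside that of Pariente and Indelman, and they can be arbitrarily narrow when theirs is trivial.

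We also give an estimator that is valid at every sample size. With $N$ rollouts it matches the closed form up to $O(\alpha^{-1}\sqrt{\log N/N})$ times the range of the return, for any horizon. It converges to the optimal interval as $N\to\infty$.

## 1 Introduction

An agent acting under partial observability must often guard against rare, costly outcomes. A standard criterion is the CVaR of the cumulative cost, which averages its worst $\alpha$ fraction. Estimating it takes many simulated trajectories, and each is expensive when the models are detailed.

Simplification runs these simulations in a cheaper model and bounds the effect of the substitution. The main theorem of Pariente and Indelman (2026a, Theorem 6.2) does this for CVaR. It adds up the one-step discrepancies along a rollout, averages the sum, and shifts the whole return distribution by the resulting $\epsilon$.

This loses information in three ways. A rollout continues to be charged after the two models have almost certainly separated. Errors on low-cost rollouts are charged against high-cost ones. Finally, no use is made of the time at which the outcome of a rollout becomes predictable. We ask for the tightest bounds that the same rollouts support. Our contributions are the following.

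- **Optimal bounds.** We find the exact extremes of the original CVaR given the law of the rollout data (Theorem 6.1). No valid bound based on these data can improve either endpoint, on any instance.
- **A closed form.** We give explicit bounds that use two numbers per rollout. They are optimal for those two numbers and never looser than the earlier bounds (Theorem 6.2).
- **Optimal distributional bounds.** We obtain the best pointwise band for the distribution function of the return (Corollary 5.3) and a sharp total variation inequality (Corollary 6.3).
- **Online estimation.** We give a finite-sample interval that needs only independent rollouts and converges to the optimal one (Theorem 7.1).

Section 2 discusses earlier work, and Sections 3 and 4 set up the problem. Section 5 develops the stopping bounds, which Section 6 applies to the value function. Section 7 treats estimation. Sections 8 and 9 give limitations and examples, and Section 10 concludes. Proofs are in the appendices.

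## 2 Related Work

We use the variational formula for CVaR of Rockafellar and Uryasev (2000). Thomas and Learned-Miller (2019) derived confidence bounds for CVaR from a uniform band around the distribution function.

Lev-Yehudi, Barenboim and Indelman (2024) bounded expected values under a simplified observation model using state-dependent discrepancies. The closest work to ours is that of Pariente and Indelman (2024, 2026a) on static CVaR. The first of these papers also contains an additive band that depends on the return threshold. The second leaves the choice of a non-uniform band to future work. Their other papers (2026b, 2026c) concern iterated CVaR and the CVaR of the immediate cost, which are different objectives.

Additive bounds on model error go back to the simulation lemma of Kearns and Singh (2002). For *deterministic* one-step total variation bounds $\delta_t$, Abate, Redig and Tkachev (2014) replaced $\sum_t\delta_t$ by the sharp $1-\prod_t(1-\delta_t)$. Lobel and Parr (2024) proved the corresponding tight simulation lemma. Our discrepancies are random, and in that case the expectation of this expression is not a valid bound (Corollary 6.3).

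Robust dynamic programming (Iyengar 2005) optimizes over a ball around each nominal transition. Its online versions (Shazman et al. 2025; Caduri Kalif and Indelman 2026) branch at every visited state or belief, at a cost exponential in the horizon. We use only independent rollouts.

Our proofs adapt several classical ideas. Splitting off the common part of two kernels is the sequential coupling of Roberts and Rosenthal (2013) and Abate et al. (2014). Theorem 5.1 combines max-flow min-cut on a tree (Ford and Fulkerson 1956) with the greedy rule of Edmonds (1970), and its functional is a Choquet (1954) integral. Writing a survival probability as a martingale times a decreasing process is standard for random times; see Kardaras (2015). Our contribution is the resulting exact solution of the simplification problem.

## 3 Preliminaries

### 3.1 Partially Observable Markov Decision Process

We view a POMDP as a belief-MDP on a standard Borel space. Fix an initial belief $b_0$, an initial action, a policy and a horizon $T$. The stage costs are $c_t=c(b_t,a_t)\in[R_{\min},R_{\max}]$. Write $R_{0:t}=\sum_{i\le t}c_i$, and let $R=R_{0:T}$ be the return.

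The original model $M$ and the simplified model $M_s$ share the cost function and have belief-transition kernels $P$ and $P_s$. Expectations under them are written $\mathbb E$ and $\mathbb E^s$. The one-step discrepancy is
$$\Delta^s(b,a)=\|P(\cdot\mid b,a)-P_s(\cdot\mid b,a)\|_1 .$$
This is twice the total variation distance $\mathrm{TV}$.

We assume $d_{\min}\le R\le d_{\max}$ almost surely in both models. After an affine change of the costs, **$d_{\min}=0$ and $d_{\max}=1$** throughout.

### 3.2 Conditional Value-at-Risk

For $w\in[0,1]$ put
$$f_w(r)=(r-w)^+,\qquad g_w(r)=1-\max(r,w)=1-w-f_w(r).$$
The original action-value function at level $\alpha\in(0,1)$ is
$$Q_M=\min_{w\in[0,1]}\Big\{w+\frac{\mathbb E f_w(R)}{\alpha}\Big\}.\tag{1}$$
For every nonincreasing $G:[0,1]\to[0,1]$, choosing $w$ where $G$ crosses $\alpha$ gives
$$\min_{w\in[0,1]}\Big\{w+\frac1\alpha\int_w^1G(r)\,dr\Big\}=\int_0^1\min\Big\{1,\frac{G(r)}\alpha\Big\}\,dr.\tag{2}$$

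Let $G_s(r)=P_s(R>r)$. By (2), the cases of the earlier theorem combine into
$$L_s(\epsilon)=\int_0^1\min\Big\{1,\frac{(G_s(r)-\epsilon)^+}{\alpha}\Big\}dr,\qquad U_s(\epsilon)=\int_0^1\min\Big\{1,\frac{G_s(r)+\epsilon}{\alpha}\Big\}dr .$$

**Theorem 3.1** (Pariente and Indelman 2026a, Theorem 6.2). *If $\epsilon=\min\{1,\mathbb E^s\sum_{t<T}\Delta^s(b_t,a_t)\}$, then $L_s(\epsilon)\le Q_M\le U_s(\epsilon)$.*

Their statement also lets the return exceed $d_{\max}$ with small probability. We use the almost sure form because the upper bound can fail without it. If $\epsilon\ge\alpha$ and the original return equals $d_{\max}$ except on a rare event where it is larger, then $Q_M>d_{\max}=U_s$.

## 4 Problem Formulation

A *radius* is a known function $\delta_t\in[0,1]$ of the belief history with $\delta_t\ge\Delta^s(b_t,a_t)/2$. Set
$$\epsilon=\min\Big\{1,\ 2\,\mathbb E^s\sum_{t<T}\delta_t\Big\}.$$
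The radii are *exact* if $\delta_t=\Delta^s(b_t,a_t)/2$. In that case $\epsilon$ is the constant of Theorem 3.1.

At time $t$, a rollout logs an entry $e_t$ in a standard Borel space. The entry contains $c_t$, the radius $\delta_t$ if $t<T$, and any further features of the belief history that the user chooses. The first entry is deterministic. We call $e_{0:T}$ the *record*, and write $\mu$ for its law under $P_s$.

A pair of models, with its radii and logged features, is *compatible with $\mu$* if it has the given horizon, cost range and return range, and its simplified record has law $\mu$. Independent records cannot distinguish compatible pairs. Our goal is to find the infimum and supremum of $Q_M$ over all of them.

Two processes computed from the record are needed. The first is the *overlap*
$$S_t=\prod_{i<t}(1-\delta_i),\qquad S=S_T .$$
It defines weights $\omega_t=S_t\delta_t$ for $t<T$ and $\omega_T=S$, which sum to one. The second is the range of returns still possible at time $t$:
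$$d_t^-=\max\{0,\,R_{0:t}+(T-t)R_{\min}\},\qquad d_t^+=\min\{1,\,R_{0:t}+(T-t)R_{\max}\}.$$
In both models $d_t^-\le R\le d_t^+$ almost surely, with equality at $t=T$.

A *weighted sum* is a variable $H=\sum_{t=0}^T\omega_tv_t$ in which each $v_t\in[0,1]$ is a measurable function of $e_{0:t}$.

## 5 Bounds from Stopping Rules

Until they separate, the two models follow a common process. This section identifies the laws which that process can have, and minimizes expectations over them.

### 5.1 The Stopping Functional

A *stopping rule* is a map $\sigma$ from records to $\{0,\dots,T\}$ such that each event $\{\sigma=t\}$ is determined measurably by $e_{0:t}$. For an event $A$, define
$$X_\sigma(A)=\begin{cases}1/S_\sigma,&\sigma<T,\\ \mathbf 1_A/S,&\sigma=T,\end{cases}\qquad\qquad \operatorname{cap}(A)=\inf_\sigma\mathbb E^sX_\sigma(A),$$
with $1/0=\infty$ and $0/0=0$. The rule $\sigma=0$ shows that $\operatorname{cap}(A)\le1$. Put
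$$\Phi(H)=\int_0^1\big(1-\operatorname{cap}(H\le x)\big)\,dx.\tag{3}$$

Call a probability law $\nu\ll\mu$ *admissible* if $S_tY_t\le1$ almost surely for every $t$. Here $Y_t$ is the density of $\nu$ with respect to $\mu$ on the prefixes $e_{0:t}$. The admissible laws form a convex set containing $\mu$.

**Theorem 5.1.** *For every weighted sum $H$, the minimum of $\mathbb E_\nu H$ over admissible $\nu$ is attained and equals $\Phi(H)$.*

*Proof.* See Appendix A.1.

The minimizer is built backward in time. At each step it discards the fraction $\delta_t$ of the continuations on which $H$ is largest.

### 5.2 Bounds on the Return Distribution

**Theorem 5.2.**

1. *Every compatible pair has an admissible $\nu$ such that*
$$\mathbb E\varphi(R)\ge\mathbb E_\nu\sum_t\omega_t\varphi(d_t^-)$$
*for all nondecreasing $\varphi:[0,1]\to[0,1]$. The same inequality holds with $d_t^+$ for all nonincreasing $\varphi$.*
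2. *For every admissible $\nu$ and either sign, there is a compatible pair with exact radii such that*
$$\mathbb E\varphi(R)=\mathbb E_\nu\sum_t\omega_t\varphi(d_t^\pm)$$
*for all bounded measurable $\varphi$.*

*Proof.* See Appendix A.2.

Part 2 says that the record places no restriction on the common process beyond admissibility. Applying Theorems 5.1 and 5.2 to indicator functions gives the best non-uniform band.

**Corollary 5.3.** *For each $r$, with minima taken over compatible pairs,*
$$\min P(R>r)=\Phi\Big(\sum_t\omega_t\mathbf 1\{d_t^->r\}\Big),\qquad \min P(R\le r)=\Phi\Big(\sum_t\omega_t\mathbf 1\{d_t^+\le r\}\Big).$$

The minimizing pair may depend on $r$. We therefore bound CVaR through (1) rather than by integrating this band.

## 6 Value Function Bounds

### 6.1 Bounds for a General Belief Transition Model

Define
$$H_w^-=\sum_t\omega_tf_w(d_t^-),\qquad H_w^+=\sum_t\omega_tg_w(d_t^+),$$
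$$L=\min_{w\in[0,1]}\Big\{w+\frac{\Phi(H_w^-)}{\alpha}\Big\},\qquad U=\min_{w\in[0,1]}\Big\{w+\frac{1-w-\Phi(H_w^+)}{\alpha}\Big\}.\tag{4}$$

**Theorem 6.1** (Optimal bounds). *For every record law $\mu$ and every $\alpha\in(0,1)$, the following hold.*

1. ***Validity.** Every compatible pair satisfies $L\le Q_M\le U$.*
2. ***Optimality.** Over compatible pairs, the minimum of $Q_M$ is $L$ and the supremum is $U$. This remains true if the radii must be exact.*
3. ***Statistical limit.** Suppose a procedure maps independent records to an interval $[\tilde L,\tilde U]$ that contains $Q_M$ with probability at least $1-\beta$, for every compatible pair. Then each of $\tilde L\le L$ and $\tilde U\ge U$ has probability at least $1-\beta$, whatever the sample size.*

*Proof.* See Appendix B.1.

Thus $[L,U]$ lies inside every valid interval that depends only on $\mu$ and the given ranges. This covers Theorem 3.1 and its standard refinement with $\mathbb E^s\sum_t\delta_t$ in place of $\epsilon$. It also covers every valid threshold-dependent band computed from the costs and radii.

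The stopping problems need not be solved exactly. Restricting the rules can only decrease $\Phi$, so it preserves validity.

### 6.2 Closed-Form Bounds

For $u\in(0,1]$, let $\tau_u$ be the first $t<T$ with $S_{t+1}<u$, and let $\tau_u=T$ if there is none. These rules lead to a formula that involves only $R$ and $S$. For a function $h=h(R)\in[0,1]$, define
$$X^\circ_{u,x}(h)=\frac{\mathbf 1\{S<u\}}{u}+\frac{\mathbf 1\{S\ge u,\ Sh\le x\}}{S},\qquad \Phi^\circ(h)=\int_0^1\sup_{0<u\le1}\big(1-\mathbb E^sX^\circ_{u,x}(h)\big)\,dx.$$
Let $L^\circ$ and $U^\circ$ be given by (4), with $\Phi^\circ(f_w(R))$ in place of $\Phi(H_w^-)$ and $\Phi^\circ(g_w(R))$ in place of $\Phi(H_w^+)$. Finally, put
$$\kappa=\int_0^1\ \inf_{x\le u\le1}\frac{P_s(S<u)}{u}\,dx .$$

**Theorem 6.2** (Closed form).

1. *We have $\kappa\le\min\{\epsilon,\ 2\,\mathbb E^s[1-S],\ 1-\operatorname{ess\,inf}S\}$ and*
$$L_s(\epsilon)\le L_s(\kappa)\le L^\circ\le L\le Q_M\le U\le U^\circ\le U_s(\kappa)\le U_s(\epsilon).$$
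2. *Fix any law on $[0,1]^2$. Consider all pairs, of any horizon and stage-cost range, in which $(R,S)$ has this law under $P_s$. Over these pairs, the infimum of $Q_M$ is $L^\circ$ and the supremum is $U^\circ$.*

*Proof.* See Appendix B.2.

The chain addresses the three losses described in the introduction. Passing from $\epsilon$ to $\kappa$ stops charging rollouts that have already separated. Passing to $[L^\circ,U^\circ]$ uses the dependence between cost and discrepancy. Passing to $[L,U]$ uses timing.

**Corollary 6.3.** *The total variation distance between the two laws of the belief trajectory is at most $\kappa$. For every law of $S$, this is the best possible bound, even for $\sup_r|P(R\le r)-P_s(R\le r)|$.*

*Proof.* See Appendix B.3.

For deterministic radii, $\kappa=1-S$, which is the bound of Abate et al. (2014). If $S$ is uniform on $[0,1]$, then $\kappa=1$ while $\mathbb E^s[1-S]=1/2$. So the factor 2 in Theorem 6.2 cannot be reduced.

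### 6.3 Bounds for Observation Model Simplification

Suppose the models differ only in drawing the observation from $p_z$ or from $q_z$, and both then apply the same belief update. Pariente and Indelman (2026a) also use a common update in the proof of their Theorem 6.3.

**Corollary 6.4.** *The bounds of Theorems 6.1 and 6.2 are valid with*
$$\delta_t=\tfrac12\,\mathbb E^s\Big[\,\|p_z(\cdot\mid x_{t+1})-q_z(\cdot\mid x_{t+1})\|_1\ \Big|\ b_t,a_t\Big].$$

*Proof.* See Appendix B.3.

This radius is half the quantity $m(b_t,a_t)$ that their algorithm estimates along each rollout. Logging it requires no further simulation.

## 7 Online Bound Estimation

### 7.1 The Estimator

Draw $N$ independent records. Fix a failure probability $\beta\in(0,1)$, a grid $\Gamma=\{1/J,2/J,\dots,1\}$, and a finite library $\Sigma$ of stopping rules that contains $\sigma\equiv T$. The library may be learned from a separate batch of rollouts. Put
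$$\lambda=\frac1N\ln\frac{4|\Sigma|(J+1)^3}{\beta}.$$

For a weighted sum $H$, let $H_{\le t}=\sum_{i\le t}\omega_iv_i$. Each record receives the score
$$X_{\sigma,u,x}(H)=\begin{cases}1/S_\sigma,&\sigma<\tau_u,\\ \mathbf 1\{H_{\le\tau_u}\le x\}/S_{\tau_u},&\sigma\ge\tau_u.\end{cases}$$
Since $S_{\tau_u}\ge u$, the score lies in $[0,1/u]$. Write $\bar X_{\sigma,u,x}(H)$ for its sample mean, and define
$$\hat\Phi(H)=\frac1J\sum_{x\in\Gamma}\ \max_{\sigma\in\Sigma,\ u\in\Gamma}\Big(1-\bar X_{\sigma,u,x}(H)-\sqrt{2\lambda/u}\Big)^+,$$
$$\hat L=\min_{w\in\Gamma\cup\{0\}}\Big\{w+\frac{\hat\Phi(H_w^-)}\alpha\Big\}-\frac1J,\qquad \hat U=\min_{w\in\Gamma\cup\{0\}}\Big\{w+\frac{1-w-\hat\Phi(H_w^+)}\alpha\Big\}.$$
The computation is polynomial in $N$, $T$, $J$ and $|\Sigma|$, apart from evaluating the rules.

### 7.2 Performance Guarantees

**Theorem 7.1.** *With probability at least $1-\beta$, both of the following hold.*

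1. ***Validity.** $\hat L\le L\le Q_M\le U\le\hat U$.*
2. ***Accuracy.** $\hat L\ge L^\circ-\eta$ and $\hat U\le U^\circ+\eta$, where*
$$\eta=\frac1\alpha\Big(7\sqrt\lambda+\frac{3+\ln J}{J}\Big).$$

*Moreover, there are choices $\Sigma_N$, $J_N$ and $\beta_N\to0$, not depending on $\mu$, for which $\hat L\to L$ and $\hat U\to U$ almost surely.*

*Proof.* See Appendix C.

The one-rule library with $J=N$ gives $\eta=O(\alpha^{-1}\sqrt{\ln(N/\beta)/N})$. This does not depend on the horizon or the belief space. The last assertion and part 3 of Theorem 6.1 together show that $[L,U]$ is exactly the limit of what independent records can certify.

## 8 Limitations

Optimality is relative to the record and to the class of all belief-transition simplifications. Branching repeatedly from intermediate beliefs, or knowing the structure of the simplification, supplies more information and may give tighter bounds.

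The radii must be true upper bounds. If they are estimated, their error has to be included in them.

We prove a rate for matching the closed form, but none for convergence to $[L,U]$. For small $N$, our sampling margin can exceed that of a uniform band. One can then intersect the two intervals and add their failure probabilities.

## 9 Examples

The following calculations isolate the three gains in Theorem 6.2. In each, the stage-cost range is $[0,1]$ and the whole cost is paid at time $T$.

### 9.1 A Rarely Visited Region

With probability $p$, a rollout spends at least $2/p$ steps in a region where $\delta_t=1/2$. All other rollouts have zero radii. Then $\mathbb E^s\sum_t\delta_t\ge1$, so Theorem 3.1 gives $[0,1]$ even after its discrepancies are halved. Taking $u=1$ shows that $\kappa\le p$. Hence $U-L\le2p/\alpha$, which is arbitrarily small.

### 9.2 An Accurately Modelled Hazard

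Let $\alpha\le1/2$. At the first step the rollout branches, so that $(R,S)=(1,1)$ with probability $\alpha$ and $(R,S)=(0,0)$ otherwise. Taking $u=1$ gives $\Phi^\circ(f_w(R))\ge\alpha(1-w)$. Hence $L^\circ=1$, and the value is determined exactly.

Suppose the original model sends the second branch to return 1. The two distribution functions then differ by $1-\alpha$, and $L_s(1-\alpha)=0$. So even the narrowest correct uniform band gives a trivial lower bound.

### 9.3 A Constant Radius

Let $T\ge2$ and $\delta_t=\delta=1-2^{-1/T}<\alpha\le1/2$, so that $S=1/2$. A feature logged at time 1 equals 1 with probability $\alpha$ and 0 otherwise, and $R$ equals this feature. Here $L_s(\kappa)=L^\circ=0$.

Stop at time 1 when the feature is 0, and otherwise continue to $T$. This rule shows that $\operatorname{cap}(R=0)\le(1-\alpha)/(1-\delta)$. Since $H_w^-=(1-w)R/2$,
$$L\ge\frac{\alpha-\delta}{2\alpha(1-\delta)}\longrightarrow\frac12\qquad(T\to\infty).$$
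Stopping therefore improves on the product bound even when the radii are deterministic.

## 10 Conclusions

We determined the best CVaR bounds that rollouts of a simplified POMDP can provide. They are given by optimal stopping, have a closed form when each rollout is reduced to its return and overlap, and can be estimated with finite-sample validity. How much more can be certified when only the observation model is simplified is left open.

## A Proofs of the Stopping Bounds

### A.1 Proof of Theorem 5.1

**Lower bound.** Let $\nu$ be admissible. For any event $A$ and rule $\sigma$, the inequality $Y_t\le1/S_t$ gives
$$\nu(A)\le\nu(\sigma<T)+\nu(\sigma=T,\,A)=\mathbb E^s\Big[\sum_{t<T}Y_t\mathbf 1\{\sigma=t\}+Y_T\mathbf 1\{\sigma=T\}\mathbf 1_A\Big]\le\mathbb E^sX_\sigma(A).$$
Hence $\nu(A)\le\operatorname{cap}(A)$, and $\mathbb E_\nu H=\int_0^1\nu(H>x)\,dx\ge\Phi(H)$.

**Construction of a minimizer.** We define laws $\nu_t(\cdot\mid e_{0:t})$ on the complete records extending $e_{0:t}$. Let $\nu_T$ be the point mass at $e_{0:T}$. For $t<T$, put
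$$\bar\nu_t(\cdot\mid e_{0:t})=\int\nu_{t+1}(\cdot\mid e_{0:t+1})\,\mu(de_{t+1}\mid e_{0:t}).$$

If $\delta_t<1$, let $\theta$ be the smallest number with $\bar\nu_t(H\le\theta)\ge1-\delta_t$. Keep all the mass on $\{H<\theta\}$, and the fraction of the mass on $\{H=\theta\}$ that brings the total to $1-\delta_t$. Divide by $1-\delta_t$ to obtain $\nu_t$. If $\delta_t=1$, set $\nu_t=\bar\nu_t$. These operations are measurable in $e_{0:t}$.

In both cases, $\nu_t\ll\bar\nu_t$ and $(1-\delta_t)\nu_t\le\bar\nu_t$. Iterating gives $\nu_0\ll\mu$ and
$$S_t\,\nu_0(de_{0:T})\le\mu(de_{0:t})\,\nu_t(de_{t+1:T}\mid e_{0:t}).$$
Integrating out $e_{t+1:T}$ shows that $\nu_0$ is admissible.

**A matching stopping rule.** Fix $x$ and let $A=\{H\le x\}$. Put $q_t=\nu_t(A)$ and $\bar q_t=\bar\nu_t(A)=\mathbb E^s[q_{t+1}\mid e_{0:t}]$. Then $q_T=\mathbf 1_A$, and
$$q_t=\min\{1,\ \bar q_t/(1-\delta_t)\}\qquad\text{if }\delta_t<1 .$$
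If $\delta_t=1$, all later weights vanish, so $e_{0:t}$ determines $H$. In that case $\bar q_t$, $q_t$ and all their later values equal $\mathbf 1_A$.

Let $\sigma$ be the first $t<T$ with $\bar q_t>1-\delta_t$, or $T$ if there is none. We claim that
$$\mathbb E^s[X_\sigma(A)\mid e_{0:t}]=q_t/S_t\qquad\text{on }\{\sigma\ge t\}.$$
This holds at $t=T$. For the backward induction step there are three cases.

- If $\sigma=t$, then $q_t=1$ and both sides equal $1/S_t$.
- If $\sigma>t$ and $S_{t+1}>0$, the left side is $\bar q_t/S_{t+1}=q_t/S_t$.
- If $\sigma>t$ and $S_{t+1}=0$, the rule has passed a step of radius one without stopping. Then $A$ fails, the rule never stops, and both sides are zero.

At $t=0$ we obtain $\nu_0(A)=\mathbb E^sX_\sigma(A)\ge\operatorname{cap}(A)$. Thus $\nu_0(H\le x)=\operatorname{cap}(H\le x)$ for every $x$. Integrating gives $\mathbb E_{\nu_0}H=\Phi(H)$. ∎

### A.2 Proof of Theorem 5.2

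**Part 1.** At each belief history, the minimum of the two transition measures has mass at least $1-\delta_t$. If $\delta_t<1$, let $K$ be this minimum, normalized to a probability. If $\delta_t=1$, let $K=P_s$. On standard Borel spaces this defines a measurable kernel, and
$$K\ll P_s,\qquad(1-\delta_t)K\le P_s,\qquad(1-\delta_t)K\le P.\tag{5}$$

Let $\nu$ be the law of the record when the beliefs follow $K$. By (5), $S_t$ times the likelihood ratio of $b_{0:t}$ with respect to $P_s$ is at most one. Conditioning on $e_{0:t}$, which determines $S_t$, shows that $\nu$ is admissible.

Write $P=(1-\delta_t)K+\delta_tK'$ for a probability kernel $K'$. Generate the original trajectory by using $K'$ with probability $\delta_t$ at step $t$, and $K$ otherwise. Let $\tau$ be the first step that uses $K'$, or $T$ if there is none. For every bounded measurable $\psi$,
$$\mathbb E\big[\psi(e_{0:t})\mathbf 1\{\tau=t\}\big]=\mathbb E_\nu\big[\omega_t\psi(e_{0:t})\big].\tag{6}$$
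Since $d_\tau^-\le R\le d_\tau^+$, summing (6) over $t$ with $\psi=\varphi(d_t^\pm)$ proves both inequalities.

**Part 2.** We construct fully observed models with one action, so beliefs are point masses. A state is a record prefix together with a flag, *on* or *off*. Its cost, radius and logged entry are read from the last entry of the prefix. The flag is not logged. The initial state is $(e_0,\text{on})$.

Put $m_t=S_tY_t\in[0,1]$, so that $m_0=1$. The definition of $Y_t$ gives
$$(1-\delta_t)\,m_t\,\nu(de_{t+1}\mid e_{0:t})=m_{t+1}\,\mu(de_{t+1}\mid e_{0:t}).\tag{7}$$
Consequently
$$D(de_{t+1}\mid e_{0:t})=\frac{1-m_{t+1}}{1-(1-\delta_t)m_t}\,\mu(de_{t+1}\mid e_{0:t})$$
is a probability kernel. Where the denominator vanishes, or a conditional law of $\nu$ is undefined, use the conditional law of $\mu$ instead.

*The simplified model.* From an on-state, with probability $1-\delta_t$, draw the next entry from $\nu(\cdot\mid e_{0:t})$ and stay on. Otherwise draw it from $D$ and switch off. From an off-state, draw it from $D$ and stay off.

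We show by induction that $e_{0:t}$ has its law under $\mu$, and that the flag is on with conditional probability $m_t$. Assume this at time $t$ and condition on $e_{0:t}$. By (7), the probability of drawing $e_{t+1}$ and being on is $m_{t+1}\,\mu(de_{t+1}\mid e_{0:t})$. By the definition of $D$, the probability of drawing $e_{t+1}$ and being off is $(1-m_{t+1})\,\mu(de_{t+1}\mid e_{0:t})$. This proves the claim at $t+1$. In particular, the simplified record has law $\mu$.

*The original model.* Add absorbing exit states with radius zero, which the simplified model never enters. From each non-exit state at time $t$, with probability $\delta_t$, move to an exit state whose stage cost is
$$(d_t^\pm-R_{0:t})/(T-t).$$
This cost lies in $[R_{\min},R_{\max}]$ because $d_t^-\le d_t^+$, and it makes the return exactly $d_t^\pm$. With the remaining probability, an on-state follows $\nu$ and stays on, and an off-state follows $D$ and stays off.

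At each non-exit state, the two kernels have a common part of mass $1-\delta_t$ and mutually singular remainders. So the radii are exact. The original return lies in $[0,1]$, so the pair is compatible. Finally, (6) holds with $\tau$ the exit step, and $R=d_\tau^\pm$. This gives the stated equality. ∎

## B Proofs of the Value Function Bounds

### B.1 Proof of Theorem 6.1

By Theorem 5.1, $\Phi(H_w^\pm)$ is 1-Lipschitz in $w$, so the minima in (4) exist.

**Validity.** Theorems 5.1 and 5.2 give $\mathbb Ef_w(R)\ge\Phi(H_w^-)$ and $\mathbb Eg_w(R)\ge\Phi(H_w^+)$. Substitute these into (1), using $f_w=1-w-g_w$ for the upper bound.

**Optimality of $L$.** Let $w$ attain the minimum defining $L$, and let $\nu$ attain $\Phi(H_w^-)$. The pair of Theorem 5.2 with the minus sign satisfies
$$Q_M\le w+\mathbb E_\nu H_w^-/\alpha=L.$$

**Optimality of $U$.** For admissible $\nu$, the pair with the plus sign has $Q_M=\min_wF(w,\nu)$, where
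$$F(w,\nu)=w+\frac1\alpha\mathbb E_\nu\sum_t\omega_tf_w(d_t^+)=w+\frac{1-w-\mathbb E_\nu H_w^+}{\alpha}.$$
This function is convex and continuous in $w$ on the compact interval $[0,1]$. It is affine and TV-continuous in $\nu$ on a convex set. Under these conditions, Sion's (1958) minimax theorem gives
$$\sup_\nu\min_wF(w,\nu)=\min_w\sup_\nu F(w,\nu).$$
The right side equals $U$ by Theorem 5.1.

**Statistical limit.** The output of the procedure has the same law for all compatible pairs. The pair attaining $L$ gives the first claim. For the second, take pairs whose values $Q_n$ increase to $U$. The events $\{\tilde U\ge Q_n\}$ each have probability at least $1-\beta$, and they decrease to $\{\tilde U\ge U\}$. ∎

### B.2 Proof of Theorem 6.2

**Basic properties.** The integrand of $\Phi^\circ(h)$ is nonincreasing in $x$. It lies in $[0,1]$, as $u=1$ shows, and it vanishes for $x\ge1$. Hence $\Phi^\circ(\theta h)=\theta\Phi^\circ(h)$ for $\theta\in[0,1]$.

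If $u\le x\le1$, then $X^\circ_{u,x}\ge X^\circ_{x,x}$. Indeed, the two agree when $S\ge x$, and $S<x$ implies $Sh\le x$. Therefore
$$\text{the supremum in }\Phi^\circ\text{ may be restricted to }u\ge x.\tag{8}$$
For $h=1$ and $u\ge x$, we have $\mathbb E^sX^\circ_{u,x}=P_s(S<u)/u$, unless $x$ is one of the countably many atoms of $S$. Thus $\Phi^\circ(1)=1-\kappa$.

For $h\le h'$, Fubini's theorem gives
$$0\le\Phi^\circ(h')-\Phi^\circ(h)\le\int_0^1\mathbb E^s\frac{\mathbf 1\{Sh\le x<Sh'\}}{S}\,dx\le\mathbb E^s[h'-h].\tag{9}$$

**Comparison with $L$ and $U$.** Let $H$ be a weighted sum with $v_T=h$. Then $H\ge Sh$. Also, $\{\tau_u<T\}=\{S<u\}$ and $S_{\tau_u}\ge u$. Hence $X_{\tau_u}(H\le x)\le X^\circ_{u,x}(h)$, and so $\Phi(H)\ge\Phi^\circ(h)$. This gives $L^\circ\le L$ and $U\le U^\circ$.

**Comparison with $L_s(\kappa)$ and $U_s(\kappa)$.** For $\theta\in[0,1]$, two applications of (9) give
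$$\Phi^\circ(h)\ge\Phi^\circ(h\wedge\theta)\ge\theta(1-\kappa)-\mathbb E^s[\theta-h\wedge\theta]=\int_0^\theta\big(P_s(h>y)-\kappa\big)\,dy .$$
Maximizing over $\theta$ yields $\Phi^\circ(h)\ge\int_0^1(P_s(h>y)-\kappa)^+dy$. In particular,
$$\Phi^\circ(f_w(R))\ge\int_w^1(G_s(r)-\kappa)^+dr,\qquad 1-w-\Phi^\circ(g_w(R))\le\int_w^1\min\{1,G_s(r)+\kappa\}\,dr .$$
By (2), $L^\circ\ge L_s(\kappa)$ and $U^\circ\le U_s(\kappa)$.

**Bounds on $\kappa$.** Let $k(x)$ be the integrand of $\kappa$. It is nondecreasing, is at most one, and vanishes for $0<x<\operatorname{ess\,inf}S$. Thus $\kappa\le1-\operatorname{ess\,inf}S\le1$.

Moreover, $P_s(S<x)\ge xk(x)$. Chebyshev's integral inequality for the nondecreasing functions $x$ and $k(x)$ gives
$$\mathbb E^s[1-S]=\int_0^1P_s(S<x)\,dx\ge\int_0^1xk(x)\,dx\ge\frac\kappa2 .$$
Since $1-S\le\sum_t\delta_t$, we conclude that $\kappa\le\epsilon$. Monotonicity of $L_s$ and $U_s$ completes part 1.

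**Optimality.** Let $(R,S)$ have the given law. Fix $\rho\in(0,1)$ and $n\ge1$. Define a record with horizon $T=n+1$ and stage-cost range $[0,1]$ by
$$S_0=1,\qquad S_t=\max\{S,\rho^{t-1}\}\quad(1\le t\le n),\qquad S_T=S,\qquad\delta_t=1-S_{t+1}/S_t .$$
All costs are zero except $c_T=R$, and no other features are logged. Then $\delta_0=0$, $H_w^-=Sf_w(R)$ and $H_w^+=Sg_w(R)$.

Fix $h\in[0,1]$, a level $x\ge\rho^n$ and a rule $\sigma$. Let $A=\{Sh\le x\}$. For $t<n$, all outcomes with $S\le\rho^t$ share the same prefix $e_{0:t}$. Let $j$ be the first $t<n$ at which $\sigma$ stops on this prefix, or $n$ if there is none. With $u=\rho^j$, we claim that
$$X_\sigma(A)\ge\rho\,X^\circ_{u,x}(h).$$

- If $S\ge u$ and $\sigma=T$, then $X_\sigma(A)=X^\circ_{u,x}(h)$.
- If $S\ge u$ and $\sigma=t\le n$, then $S\ge\rho^t$. This is immediate for $t\ge j$, and follows from the definition of $j$ for $t<j$. Hence $1/S_t\ge\rho/S$.
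- If $S<u$ and $j<n$, then $\sigma=j$ and $1/S_j\ge\rho/u$.
- If $S<u$ and $j=n$, then $\sigma\ge n$, and $A$ holds because $S<x$. Hence $X_\sigma(A)\ge1/S_n=\rho/u$.

It follows that $\operatorname{cap}(A)\ge\rho\inf_u\mathbb E^sX^\circ_{u,x}(h)$ for $x\ge\rho^n$. Integrating gives
$$\Phi(Sh)\le\Phi^\circ(h)+(1-\rho)+\rho^n.\tag{10}$$
For this record, $L$ and $U$ are therefore within $(1-\rho+\rho^n)/\alpha$ of $L^\circ$ and $U^\circ$. Apply Theorem 6.1, let $n\to\infty$, and then let $\rho\to1$. ∎

### B.3 Proofs of Corollaries 6.3 and 6.4

By (5), the law of the $K$-trajectory weighted by $S$ lies below both trajectory laws. Its mass is
$$\mathbb E_\nu S\ge\Phi(S)\ge\Phi^\circ(1)=1-\kappa.$$
This proves the bound in Corollary 6.3.

For sharpness, use the record of Appendix B.2 with $R\equiv1$. By Corollary 5.3 and (10), some compatible pair has
$$P(R>0)=\Phi(S)\le1-\kappa+(1-\rho)+\rho^n,$$
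while $P_s(R>0)=1$. Let $n\to\infty$ and then $\rho\to1$.

For Corollary 6.4, convexity of total variation bounds the distance between the two laws of the next observation by $\delta_t$. Applying the same belief update to both cannot increase this distance. Hence $\delta_t$ is a radius. ∎

## C Proof of Theorem 7.1

**Properties of the score.** The score $X_{\sigma,u,x}(H)$ equals $X_{\sigma'}(H\le x)$ for the following rule $\sigma'$. Follow $\sigma$ before $\tau_u$. At $\tau_u<T$, stop if $H_{\le\tau_u}\le x$. Otherwise continue to $T$, where the payoff is zero because $H>x$. Hence
$$\mathbb E^sX_{\sigma,u,x}(H)\ge\operatorname{cap}(H\le x).\tag{11}$$
With $h=v_T$, we also have the pointwise inequalities
$$X_{T,u,x}(H)\le X^\circ_{u,x}(h),\qquad X_{\sigma,u,x}(H)\le X_\sigma(H\le x+u).\tag{12}$$
The first uses $H\ge Sh$. The second uses $H-H_{\le\tau_u}\le u$, together with $S_\sigma\le S_{\tau_u}$ when $\sigma\ge\tau_u$.

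**Concentration.** Let $\bar X$ be the mean of $N$ independent copies of a variable in $[0,1/u]$ with expectation $C$. Put $r=\sqrt{2\lambda/u}$. By the multiplicative Chernoff bound and Bernstein's inequality (Boucheron et al. 2013, Chapter 2), each inequality in
$$C-r\sqrt C\le\bar X\le C+r\sqrt C+r^2/3$$
fails with probability at most $e^{-N\lambda}$.

When both hold,
$$(1-C)^+-\tfrac73r\le(1-\bar X-r)^+\le(1-C)^+.\tag{13}$$
This is immediate if $r\ge1$ or $C\le1$. If $r<1<C$, it follows from $C-r\sqrt C\ge1-r$.

The estimator uses at most $2|\Sigma|(J+1)^3$ scores. So (13) holds for all of them with probability at least $1-\beta$. We work on this event.

**Validity.** By (11) and (13), $\hat\Phi(H_w^\pm)$ is at most the right Riemann sum of the nonincreasing integrand in (3). Thus $\hat\Phi(H_w^\pm)\le\Phi(H_w^\pm)$, which gives $\hat U\ge U$.

Rounding $w$ up to the grid does not increase $\Phi(H_w^-)$. It therefore raises the objective defining $L$ by at most $1/J$. This gives $\hat L\le L$.

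**Accuracy.** Let $x=j/J$. By (8), it suffices to consider $u\in[x,1]$. Let $u'$ be the largest grid point not exceeding $u$. Then $u'\ge x$ and
$$X^\circ_{u',x}\le\frac u{u'}X^\circ_{u,x}\le\Big(1+\frac1j\Big)X^\circ_{u,x}.$$
By (12) and (13), the maximum at level $x$ in $\hat\Phi(H)$ is at least the integrand of $\Phi^\circ(h)$ minus
$$\frac1j+\frac73\sqrt{2\lambda J/j}.$$
The Riemann sum loses at most $1/J$. Using $\sum_{j\le J}1/j\le1+\ln J$ and $\sum_{j\le J}j^{-1/2}\le2\sqrt J$, we obtain
$$\hat\Phi(H)\ge\Phi^\circ(h)-7\sqrt\lambda-\frac{2+\ln J}{J}.$$
This gives $\hat L\ge L^\circ-\eta$. By (9), rounding $w$ up to the grid raises the objective defining $U^\circ$ by at most $1/J$. This gives $\hat U\le U^\circ+\eta$.

**Convergence.** For each $t<T$, fix a countable algebra that generates the Borel sets of prefixes $e_{0:t}$. Consider the rules that stop at the first $t$ with $e_{0:t}\in B_t$, where $B_t$ belongs to this algebra. They form a countable family. Under any $\mu$, every stopping rule agrees with a member of this family outside an event of arbitrarily small probability.

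Enumerate the family, starting with $\sigma\equiv T$, and let $\Sigma_N$ consist of its first $N$ terms. Let $J_N$ be the least power of two not below $N$, and let $\beta_N=(N+1)^{-2}$. Then $\lambda\to0$. By the Borel–Cantelli lemma, almost surely (13) holds for all scores and all large $N$.

Fix a dyadic $u\in(0,1]$ and define
$$\Psi_N(H)=\int_0^1\max_{\sigma\in\Sigma_N}\big(1-\mathbb E^sX_{\sigma,u,x}(H)\big)^+dx .$$
Changing $\sigma$ on an event of probability $p$ changes the expected score by at most $p/u$. Hence, by (12) and monotone convergence,
$$\lim_N\Psi_N(H)\ge\int_0^1\big(1-\operatorname{cap}(H\le x+u)\big)\,dx\ge\Phi(H)-u .$$

The score is nondecreasing in $x$. Changing $w$ by $d$ changes every partial sum of $H_w^\pm$ by at most $|d|$. So each map $w\mapsto\Psi_N(H_w^\pm)$ is 1-Lipschitz, and the convergence is uniform in $w$.

For large $N$ we have $u\in\Gamma$, and (13) gives, at every grid value of $w$,
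$$\Psi_N(H_w^\pm)-\frac1{J_N}-\frac73\sqrt{2\lambda/u}\ \le\ \hat\Phi(H_w^\pm)\ \le\ \Phi(H_w^\pm).$$
Since $u$ can be arbitrarily small, $\hat\Phi(H_w^\pm)-\Phi(H_w^\pm)\to0$ uniformly over the grid. The objectives in (4) are continuous and the mesh tends to zero. Therefore $\hat L\to L$ and $\hat U\to U$ almost surely. ∎
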